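# The Regret of Almost Every Function in Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernelized bandits with an objective in the reproducing kernel Hilbert space (RKHS) of a Matérn-$\nu$ kernel on $[0,1]^d$. The minimax regret exponent $(\nu+d)/(2\nu+d)$ tends to one with the dimension. The functions behind this rate are believed to be atypical, but existing instance-dependent bounds do not say what a typical function costs. We determine the optimal regret exponent for *almost every* function, in the sense of prevalence, for all $\nu>0$ and $d\ge1$. It is always below the minimax exponent, it does not depend on $d$ when $\nu\ge1$, and it equals $1/2$ exactly when $\nu\ge3/2$. We first prove a lower bound for every algorithm and every way of randomly perturbing the objective. We then give an algorithm that matches it and is also minimax near-optimal. Its finite-time guarantee holds after an arbitrarily small random perturbation of an arbitrary objective, with no growth or margin condition.

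## 1 Introduction

An agent wants to maximize an unknown function $f$ on $\mathcal X=[0,1]^d$, which has bounded norm in the RKHS $\mathcal H$ of a Matérn kernel of smoothness $\nu$. Its algorithm $\mathcal A$ selects points $x_1,x_2,\dots$ and observes noisy values of $f$. The expected cumulative regret is
$$R_n(\mathcal A,f)=\mathbb E\sum_{t=1}^n\big(\max f-f(x_t)\big).$$
Up to logarithms, the minimax regret is $n^{a^*}$ with $a^*=(\nu+d)/(2\nu+d)$.

Shekhar and Javidi (2022) argued that the needle-like functions behind this rate may not represent the typical members of $\mathcal H$. They bounded the regret on a given $f$ by packing numbers of its near-optimal sets. This leaves open the question that motivated them: *what is the regret on a typical function?*

Section 2 makes the question precise. Section 3 gives the lower bounds, and Section 4 gives the matching algorithm. All proofs are in the appendices.

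### 1.1 Overview of Results

Existing instance-dependent results do not answer the question, for two reasons.

1. To obtain explicit rates, they assume that $f$ falls off like $\|x-x^*\|^b$ around its maximizer. Nothing says which shapes are typical.
2. They pay for every place where a needle could hide. Near a non-degenerate interior maximum, there are about $\varepsilon^{-d(1/\nu-1/2)}$ places for a needle of height $\varepsilon$. For $\nu<2$, the resulting exponent still tends to one as $d$ grows.

We use the standard infinite-dimensional meaning of "almost every". A property holds for almost every function if there is a random $Z\in\mathcal H$ such that, for *every* $f$, the function $f+Z$ has the property almost surely. Define
$$D_1=\frac{\min\{2,(3-2\nu)^+\}}{2\nu(2\nu+1)},\qquad 
D=\begin{cases}D_1,&d=1,\\ \max\{D_1,\ d(1/\nu-1)\},&d\ge2,\end{cases}\qquad 
\alpha=\frac{1+D}{2+D}.$$

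**Main Result 1.** *If $a<\alpha$, no algorithm has regret $O(n^a)$ on almost every function in an RKHS ball.*

**Main Result 2.** *One algorithm has regret $\widetilde O(n^{\alpha})$ on almost every function in the ball, and $\widetilde O(n^{a^*})$ uniformly over the ball.*

| $\nu$ | worst case, $a^*$ | almost every function, $\alpha$ |
|---|---|---|
| $1/2$ | $(2d+1)/(2d+2)$ | $(d+1)/(d+2)$ |
| $1$ | $(d+1)/(d+2)$ | $7/13$ |
| $3/2$ | $(2d+3)/(2d+6)$ | $1/2$ |
| $5/2$ | $(2d+5)/(2d+10)$ | $1/2$ |

For the Matérn-$3/2$ and Matérn-$5/2$ kernels, the curse of dimensionality in the exponent is therefore confined to a null set. Adding a small random linear function to any objective removes it. For the exponential kernel ($\nu=1/2$), no perturbation within the RKHS removes it.

### 1.2 Related Work

*Lower bounds.* The minimax lower bound is due to Scarlett et al. (2017), and Ma and Scarlett (2026) prove one for general kernels. Singh (2021) showed that the minimax rates over a Besov space are those of the Hölder space into which it embeds. The worst case thus ignores the fact that many needles must share one norm budget. That fact drives our results. In nonparametric estimation, Fraysse (2013) showed that almost every function attains the minimax rate for standard estimators. Optimization turns out to behave differently.

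*Beyond minimax analysis.* The closest work is that of Shekhar and Javidi (2022). At a quadratic maximum with $\nu\ge1$, their upper bound has exponent $\min\{a^*,(d+2)/(d+4)\}$. Wang et al. (2019), Bachoc et al. (2021) and Potfer and Perchet (2026) give bounds for Hölder or Lipschitz functions in terms of level sets. Bull (2015) obtains $\widetilde O(\sqrt n)$ regret under a regularity assumption at the maxima.

*Bayesian upper bounds.* Regret $\widetilde O(\sqrt n)$ is known for sample paths of sufficiently smooth Gaussian processes (Scarlett, 2018; Iwazaki, 2025; Takeno and Iwazaki, 2026). Those results concern one prior. Matérn-$\nu$ paths almost surely lie outside $\mathcal H$, and paths of a much smoother process lie in a null subspace of $\mathcal H$.

*Techniques.* Our finite-time bound is a smoothed analysis in the sense of Spielman and Teng (2004). Lemma 3 is the isolation argument of Mulmuley et al. (1987). Our main geometric tool, Lemma 5, is a version that controls volume rather than width. The way we count slopes is a discrete form of the Alexandrov–Bakelman–Pucci argument. Lacunary series were used to prove prevalence by Hunt (1994). Our search stage borrows from successive halving (Karnin et al., 2013) and rank-based tree search (Bartlett et al., 2019).

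## 2 Preliminaries

### 2.1 Definitions

**Definition 1** (Almost every; Christensen, 1972; Hunt et al., 1992). A Borel set $\mathcal N\subset\mathcal H$ is *shy* if there is a random element $Z$ of $\mathcal H$ such that $\mathbb P(f+Z\in\mathcal N)=0$ for all $f\in\mathcal H$. A property holds for *almost every* function if its exceptions lie in a shy set.

Countable unions of shy sets are shy, and shy sets have empty interior. In finite dimensions, shy means Lebesgue null.

*Notations.* We write $\|\cdot\|$ for the RKHS norm. On $\mathbb R^d$, $|\cdot|$ is the sup norm and $|\cdot|_1$ is the $\ell_1$ norm. Put
$$\Delta_f=\max f-f,\qquad S_f(\varepsilon)=\{\Delta_f\le\varepsilon\},\qquad G_j=2^{-j}\mathbb Z^d\cap\mathcal X,\qquad \varepsilon_k=2^{1-k},$$
and $B(x,r)=\{x'\in\mathcal X:|x'-x|\le r\}$. We measure deviation from linearity by
$$\theta(f,Q)=\min_{\ell\text{ affine}}\ \sup_Q|f-\ell|,\qquad \theta_j(f,z)=\theta\big(f,B(z,3\cdot2^{-j})\big).$$
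The faces of $\mathcal X$ include $\mathcal X$ itself, and an *edge* is a face of dimension one. Let $\beta=\nu+1/2$ and $\bar\nu=\min\{\nu,2\}$. Constants $C$ may change from line to line. They depend on the kernel, $d$, the noise level, and any fixed parameters of a construction.

We use four standard facts.

- **(F1)** With equivalent norms, $\mathcal H$ is the restriction of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ to $\mathcal X$. Its restriction to a face is the Matérn-$\nu$ RKHS of that face, whose elements extend to $\mathcal X$ with the same norm (Aronszajn, 1950; Wendland, 2005, Ch. 10).
- **(F2)** Fix a smooth compactly supported $\phi$. For $w\le1$, a sum of $m$ disjointly supported translates of $\phi(\cdot/w)$ has norm at most $C\sqrt m\,w^{-\nu}$. This follows from (F1) by computing Sobolev norms of integer order and interpolating.
- **(F3)** For a statistic $\mathcal T\in[0,n]$ of the first $n$ rounds, the chain rule and Pinsker's inequality give
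$$\mathbb E_g\mathcal T\le\mathbb E_f\mathcal T+n\sqrt{\mathrm{KL}/2},\qquad \mathrm{KL}=\frac1{2\sigma^2}\,\mathbb E_f\sum_{t\le n}(f-g)(x_t)^2.$$
- **(F4)** For each budget $n$, some algorithm $\mathcal A_0$ has regret $\widetilde O(n^{a^*})$ uniformly over the unit ball. One example is SupKernelUCB on a fine grid (Valko et al., 2013; Vakili et al., 2021).

### 2.2 Problem Statement

**Assumption 1.** The objective lies in $\mathcal H(1)=\{f:\|f\|\le1\}$. The kernel equals one on the diagonal, so $\sup|f|\le1$. Any other known norm bound reduces to this one by rescaling.

**Assumption 2.** The observations are $y_t=f(x_t)+\eta_t$, with independent $\eta_t\sim N(0,\sigma^2)$ and known $\sigma>0$.

**Problem Statement.** Find the infimum of the exponents $a$ for which some algorithm satisfies $R_n(\mathcal A,f)=O(n^a)$ for almost every $f\in\mathcal H(1)$.

## 3 Lower Bounds

### 3.1 Overview of the argument

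Given the law of $Z$, we must find one $f$ such that $f+Z$ is hard with positive probability. Hiding a needle of height $h$ in one of $h^{-D'}$ places forces regret $n^{(1+D')/(2+D')}$ at time $n\approx h^{-2-D'}$. The difficulty is that $Z$ may move the maximum away from the needle. Informally, there are two ways to prevent this.

**Cusps.** Around most points, $Z$ varies by at most about $\rho^{\min\{1,\nu+d/2\}}$ over a distance $\rho$. A needle of height $h$ can be as narrow as $h^{1/\nu}$. If $\nu<1$, a tower of needles, each hidden on top of the previous one, is therefore too steep for $Z$ to displace.

**One needle for each slope.** Let $1/2<\nu<3/2$, and use a linear term to push the maximum onto an edge. On most intervals of length $\rho$, the function $Z$ is affine up to an error $h=\rho^{\beta}$. Its slope is unknown and matters to precision $h/\rho$. We therefore prepare $\rho/h$ intervals, one for each slope, and hide a needle in each. By (F2), the needles can have width $w=(\rho h)^{1/(2\nu)}$. This leaves $\rho/w=h^{-D_1}$ hiding places.

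### 3.2 A general lower bound

**Theorem 1.** *Let $\nu>0$, $d\ge1$ and $a<\alpha$. For every algorithm $\mathcal A$, the set*
$$\Big\{f\in\mathcal H(1):\ \limsup_{n\to\infty}R_n(\mathcal A,f)/n^a=\infty\Big\}$$
*is not shy.*

No consistency condition is placed on $\mathcal A$. The proof also applies if $\mathcal A$ is told the budget $n$.

### 3.3 Lower bound for smooth kernels

Theorem 1 says that hard functions are not negligible. It does not say that almost every function is hard. For smooth kernels we can prove a statement of that stronger kind.

**Proposition 1.** *Let $\nu\ge3/2$. For every $\mathcal A$, almost every $f\in\mathcal H$ either has a maximizer at a vertex of $\mathcal X$, or satisfies $\limsup_n R_n(\mathcal A,f)/\sqrt n>0$.*

## 4 Upper Bound for Typical Instances

**Definition 2** (Perturbation). Parametrize each edge $E$ by $t\in[0,1]$. By (F1), there are functions $\varphi_{E,l},\tilde\varphi_{E,l}$ of uniformly bounded norm that equal $2^{-l\beta}\cos(2^lt)$ and $2^{-l\beta}\sin(2^lt)$ on $E$. Let
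$$Z(x)=c_Z\Big[\langle v,x\rangle+\sum_E\sum_{l\ge0}\frac{\xi_{E,l}\,\varphi_{E,l}(x)+\tilde\xi_{E,l}\,\tilde\varphi_{E,l}(x)}{(l+1)^2}\Big].$$
The coefficients $v_i,\xi_{E,l},\tilde\xi_{E,l}$ are independent and uniform on $[-1,1]$. The constant $c_Z\in(0,1]$ ensures $\|Z\|\le1$. When $\nu\ge3/2$, the double sum is omitted.

**Theorem 2.** *There is an algorithm $\mathcal A_1$, which does not need to know $n$, with the following properties.*

1. *For all $n\ge2$, $\ \sup_{f\in\mathcal H(1)}R_n(\mathcal A_1,f)\le C(\log n)^C\,n^{a^*}$.*
2. *Let $f\in\mathcal H$ and $\tau,\delta\in(0,1]$. With probability at least $1-\delta$, the function $F=f+\tau Z$ either lies outside $\mathcal H(1)$ or satisfies*
$$R_n(\mathcal A_1,F)\le C\Big(\frac{\log n}{\tau\delta}\Big)^{C}n^{\alpha}\qquad\text{for all }n\ge2.$$

*In particular, $R_n(\mathcal A_1,f)=\widetilde O(n^\alpha)$ for almost every $f\in\mathcal H(1)$.*

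The algorithm does not use $\tau$ or $\delta$. Its analysis rests on the following geometric statement, which takes the place of a growth assumption.

**Proposition 2.** *Let $\|f\|\le2$, $\tau,\delta\in(0,1]$ and $F=f+\tau Z$. With probability at least $1-\delta$, the following hold for all $j\ge1$ and $k\ge0$, with $\Lambda=C\big((j+k+1)/(\tau\delta)\big)^C$.*

*(a) The diameter of $S_F(9\varepsilon_k)$ is at most $\Lambda\sqrt{\varepsilon_k}$.*

*(b) If a closed dyadic cube $Q$ of side $2^{1-j}$ contains a maximizer of $F$ and $\theta(F,Q)>\varepsilon_k/4$, then*
$$\#\big(G_j\cap S_F(3\varepsilon_k)\big)\le\Lambda\,\varepsilon_k^{-D}.$$

Part (b) says that few grid points are near-optimal, as long as the grid still needs refining around the maximizer. It makes no claim about finer grids. The algorithm cannot tell which grid is fine enough, so it keeps a short list of points for each one.

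### 4.1 Proposed Algorithm

We describe the algorithm for a budget $n\ge2$. Running it afresh with budgets $2,4,8,\dots$ gives $\mathcal A_1$. It stores a point $\hat x$ and a lower confidence bound $\hat m$ on its value.

**Definition 3** (`Test`). The call `Test`$(x,k)$ does the following for $i=0,\dots,k$.

- Query $x$ a further $\lceil6\sigma^2\varepsilon_i^{-2}\log n\rceil$ times, and let $\bar y$ be the mean of this batch.
- If $\bar y-\varepsilon_i>\hat m$, set $(\hat x,\hat m)\leftarrow(x,\bar y-\varepsilon_i)$.
- If $\bar y<\hat m-2\varepsilon_i$, reject $x$ and end the call.

A point that is not rejected is *accepted*, and its *score* is the last $\bar y$.

Lemma 1 below gives a constant $C_0$ with $\theta_j(f,z)\le C_0(j+1)2^{-j\bar\nu}$ on $\mathcal H(1)$. The parameters are as follows.

- $j_k$ is the least $j\ge0$ for which this bound is at most $\varepsilon_k/2$.
- $k_1$ is the least $k$ with $\varepsilon_k\le n^{a^*-1}$.
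- $k_2$ is the largest $k$ with $\varepsilon_k\ge n^{-\alpha}$, and $J=j_{k_2}$.
- $N_k=\lceil n^\alpha\varepsilon_k\rceil+2^d$.

**Algorithm 1** (Verify, then search). Start with $\hat m=-1$ and any $\hat x$. Stop as soon as $n$ queries have been made.

1. **Verify.** Let $P_0=G_{j_0}$. For $k=0,\dots,k_1$:
   - If $\#P_k>n^{a^*}\varepsilon_k$, run $\mathcal A_0$ for all remaining rounds.
   - Otherwise call `Test`$(x,k)$ for all $x\in P_k$. Let $P_{k+1}$ consist of the points of $G_{j_{k+1}}$ within $2^{-j_k}$ of a point just accepted.
2. **Search.** Let $W_{0,-1}=G_0$, and let all other lists with an index $-1$ be empty. For $k=0,\dots,k_2$, and within each $k$ for $j=0,\dots,J$:
   - Call `Test`$(x,k)$ for each $x\in G_j$ that lies in $W_{j,k-1}$ or within $2^{1-j}$ of $W_{j-1,k}$.
   - Let $W_{j,k}$ hold the $N_k$ accepted points with the highest scores, or all of them if there are fewer.
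3. **Commit.** Query $\hat x$ in all remaining rounds.

The first stage secures the worst-case guarantee. The second stage reaches a higher precision on typical functions, and it costs little even when it fails.

## 5 Conclusion

We found the optimal regret exponent for almost every function in a Matérn RKHS, and showed that it is compatible with minimax near-optimality. Two questions remain.

- The constants and the powers of $\log n/(\tau\delta)$ in Theorem 2 depend on $d$. For $\nu<3/2$, our bounds match in the exponent only. What is the sharp dependence on these quantities?
- For $d\ge2$, the term $D_1$ comes from the edges of the cube. What is the typical exponent on curved domains, such as the sphere?

## Appendix A. Auxiliary Results

The first two lemmas are versions of classical Sobolev estimates.

**Lemma 1.** *Let $\Phi$ be a face of dimension $p$, and let $2\le q\le\infty$. Then*
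$$\big\|\big(\theta_j(f,z)\big)_{z\in G_j\cap\Phi}\big\|_{\ell^q}\le C\|f\|\,(j+1)\,2^{-j\min\{\nu,\,2-p/q\}}.$$

*Proof.* Extend $f$ to $\mathbb R^d$ by (F1). Expand it in sufficiently smooth compactly supported wavelets, normalized in the sup norm. The coefficients of level $l\ge0$ have $\ell^2$ norm at most $C2^{-l\nu}\|f\|$ (Meyer, 1992).

Let $c_l(z)$ be the largest absolute coefficient among the level-$l$ wavelets whose support meets $B(z,3\cdot2^{-j})$. On that box, the level-$l$ part of $f$ is bounded by $Cc_l(z)$, and its second derivatives are bounded by $C4^lc_l(z)$. Hence
$$\theta_j(f,z)\le C\sum_l\min\{1,4^{l-j}\}\,c_l(z).$$
A level-$l$ wavelet meets at most $C2^{p(j-l)^+}$ of the boxes centered in $G_j\cap\Phi$. Since $q\ge2$, this gives $\|c_l\|_{\ell^q}\le C2^{(j-l)^+p/q}2^{-l\nu}\|f\|$. Summing over $l$ proves the claim. ∎

**Lemma 2.** *Let $\Phi$ be a face of dimension $p\ge1$, and let $0<b<\min\{2,\nu+p/2\}$ with $b\ne1$. There are measurable $L(Z,x)\in[0,\infty]$ and $s(Z,x)\in\mathbb R^d$, defined for $Z\in\mathcal H$ and $x\in\Phi$, such that $\int_\Phi L(Z,x)^2dx\le C\|Z\|^2$ and, whenever $L<\infty$,*
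$$|s|\le L,\qquad |Z(x')-Z(x)-\langle s,x'-x\rangle|\le L|x'-x|^b\quad\text{for all }x'\in\mathcal X.$$
*If $b<1$, then $s=0$.*

*Proof.* Let $L_0=\|Z\|+\sup_{j\ge0}2^{jb}\theta(Z,B(x,2^{-j}))$. Lemma 1 with $q=2$ gives
$$\int_\Phi\theta(Z,B(x,2^{-j}))^2dx\le C\|Z\|^2(j+1)^2\,2^{-2j\min\{2,\nu+p/2\}},$$
so $\int_\Phi L_0^2\le C\|Z\|^2$.

Let $s_j$ be the slope of a best affine approximation on $B(x,2^{-j})$. Then $|s_0|\le CL_0$. Comparing consecutive approximations on the smaller box gives $|s_{j+1}-s_j|\le CL_02^{j(1-b)}$. Put $s=\lim s_j$ if $b>1$, and $s=0$ if $b<1$. In both cases $|s_j-s|\le CL_02^{j(1-b)}$.

For $2^{-j-1}<|x'-x|\le2^{-j}$, we have $|Z(x')-Z(x)-\langle s_j,x'-x\rangle|\le2L_02^{-jb}$. So $L=CL_0$ works. ∎

**Lemma 3.** *Let $F$ and $\varphi$ be continuous on a compact set, and let $S_\xi$ be the $\varepsilon$-optimal set of $F+\xi\varphi$.*

*(i) For $u\in\mathbb R$ and $r>0$, the set of $\xi$ for which $S_\xi$ meets both $\{\varphi\le u\}$ and $\{\varphi\ge u+r\}$ has diameter at most $2\varepsilon/r$.*

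*(ii) If $|\varphi|\le H$ and $\xi$ is uniform on $[-\tau,\tau]$, the probability that $\varphi$ varies by at least $2r$ on $S_\xi$ is at most $2H\varepsilon/(\tau r^2)$.*

*Proof.* Let $\xi<\xi'$ belong to the set in (i). Take $x\in S_\xi$ with $\varphi(x)\ge u+r$, and $x'\in S_{\xi'}$ with $\varphi(x')\le u$. Adding the two near-optimality inequalities gives $(\xi'-\xi)(\varphi(x)-\varphi(x'))\le2\varepsilon$. For (ii), apply (i) to at most $2H/r$ consecutive intervals of length $r$ in $[-H,H]$. ∎

## Appendix B. Proof of Theorem 1

For $\nu\ge3/2$, the theorem follows from Proposition 1. Indeed, the functions with $\|f\|<1$ and no maximizer at a vertex form a nonempty open set, which is not shy.

Let $\nu<3/2$, and let $Z$ be any random element of $\mathcal H$. We must find a translate of $Z$ that lies in the set of Theorem 1 with positive probability. By separability, some ball of any given radius $\eta>0$ has positive probability. Conditioning on it and translating, we may assume $\|Z\|\le\eta$. We choose $\eta\le1/2$ last.

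Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. All random choices below are independent of each other and of $Z$.

### B.1 Hidden needles are not found

**Lemma 4.** *Let $\omega_1,\omega_2,\dots$ be independent, with $\omega_j$ uniform on $M_j$ values, and let the function $F$ depend on them. Suppose that for each $j\ge1$ there are a function $F_{j-1}$, determined by $\omega_1,\dots,\omega_{j-1}$, and a set $U_j$, determined by $\omega_1,\dots,\omega_j$, such that:*

- *given $\omega_1,\dots,\omega_{j-1}$, the $M_j$ possible sets $U_j$ are disjoint;*
- *$|F-F_{j-1}|\le2h_j\mathbf 1_{U_j}$, for deterministic $h_j\to0$;*
- *$2^j=h_j^{-o(1)}$ and $M_j=h_j^{-D'+o(1)}$, where $D'>0$.*

*Then, almost surely on the event*
$$\inf_{j\ge1}\ \inf_{x\notin U_j}\Delta_F(x)/h_j>0,\tag{1}$$
*we have $\limsup_nR_n(\mathcal A,F)/n^a=\infty$ for every $a<(1+D')/(2+D')$.*

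*Proof.* Let $n_j=\lfloor\sigma^22^{-j}M_j/(16h_j^2)\rfloor$. Let $\mathcal T_j$ count the queries in $U_j$ during the first $n_j$ rounds. By disjointness, the average of $\mathbb E_{F_{j-1}}\mathcal T_j$ over $\omega_j$ is at most $n_j/M_j$. By Markov's inequality and Borel–Cantelli, almost surely for all large $j$,
$$\mathbb E_{F_{j-1}}\mathcal T_j\le2^jn_j/M_j\le n_j/4.$$
The divergence in (F3) from $F_{j-1}$ to $F$ is then at most $1/8$, so $\mathbb E_F\mathcal T_j\le n_j/2$. Under (1), the regret at time $n_j$ is at least a constant times $n_jh_j=n_j^{(1+D')/(2+D')-o(1)}$. ∎

### B.2 The cusp construction

Let $\nu<1$. Choose $\nu<b<\min\{1,\nu+d/2\}$ and $1<\gamma<b/\nu$. Starting from $h_0=1$ and a small $w_0$, put
$$\rho_j=w_{j-1}/4,\qquad w_j=\rho_j^\gamma,\qquad h_j=\rho_j^b.$$
These sequences decay doubly exponentially.

Let $c_0$ be uniform on $[1/4,3/4]^d$. Let $c_j=c_{j-1}+\omega_j$, with $\omega_j$ uniform on $(2w_j\mathbb Z\cap[0,\rho_j])^d$. With $\phi(x)=\prod_i\chi(x_i)$, define
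$$f=\sum_{j\ge0}h_j\,\phi\big((\cdot-c_j)/w_j\big),\qquad U_j=\{x:|x-c_j|<w_j\}.$$
By (F2), $\|f\|\le C+C\sum_j\rho_j^{b-\gamma\nu}\le C$. Fix $A\in(0,1]$ so that $\|Af\|\le1/2$ always, and let $F=Af+Z$.

Each $U_j$ lies in the flat top of the previous bump. So Lemma 4 applies, conditionally on $(Z,c_0)$, with $D'=d(\gamma-1)/b$.

The maximizer of $f$ is $z=\lim c_j$, and $\Delta_f\ge h_j$ outside $U_j$. Points of $U_{j-1}$ are within $8\rho_j$ of $z$. It follows that $\Delta_f(x)\ge|x-z|^b/8$ on all of $\mathcal X$.

The point $z$ has density at most $2^d$, because $z-c_0$ is independent of $c_0$. For small $\eta$, Lemma 2 and Markov's inequality show that $L(Z,z)\le A/16$ with positive probability. On this event $\Delta_F\ge A\Delta_f/2$, which gives (1).

By Fubini's theorem, some fixed $f$ makes $Af+Z$ satisfy the conclusion of Lemma 4 with positive probability. As $b$ and $\gamma$ approach their upper limits,
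$$D'\to d\Big(\frac1\nu-\frac1{\min\{1,\nu+d/2\}}\Big).$$
This equals $d(1/\nu-1)$ when $d\ge2$. It equals $D$ for every $d$ when $\nu\le1/2$. It remains to reach $D_1$ when $1/2<\nu<3/2$.

### B.3 The edge construction

Choose $\max\{1,2\nu-1\}<b<b'<\beta$ and $1<\gamma<(1+b)/(2\nu)$. Write $x=(t,y)$ with $y\in[0,1]^{d-1}$, and identify $t$ with $(t,0)$. Let $\phi(t,y)=(1-t^2)\chi(t)\prod_i\chi(y_i)$.

**Step 1: the function.** Start from a large $\kappa_0$, with $\lambda_0=1$ and $w_0=1/2$. For $j\ge1$ put
$$\rho_j=(4\kappa_{j-1})^{-1/(2-b)},\qquad h_j=\rho_j^b=4\kappa_{j-1}\rho_j^2,\qquad w_j=\rho_j^\gamma,$$
$$\kappa_j=\kappa_{j-1}+h_j/w_j^2,\qquad \lambda_j=h_j/\rho_j.$$
Let $r_j=\lambda_j/\kappa_j$ for $j\ge0$. Since $\rho_{j+1}\le\rho_j^{(2\gamma-b)/(2-b)}$, the scales decay doubly exponentially. Also $r_j\le w_j^2/\rho_j$ for $j\ge1$. For large $\kappa_0$ we therefore have
$$w_j\le\rho_j/4,\qquad r_{j-1}\le w_{j-1}/4,\qquad r_{j-1}/\rho_j=4\lambda_{j-1}/\lambda_j\ge4.$$

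Let $\mathcal C_0=\{c_0\}$, with $c_0$ uniform on $[1/4,3/4]$. With $\omega_j$ uniform on $2w_j\mathbb Z\cap[0,\rho_j/2]$, let
$$\mathcal C_j=\{c+i\rho_j+\omega_j:\ c\in\mathcal C_{j-1},\ i\in\mathbb Z,\ |i|\le r_{j-1}/\rho_j+1\}.$$
Each parent $c$ has at most $11\lambda_{j-1}/\lambda_j$ children, so $\#\mathcal C_j\le11^j\rho_j^{1-b}$. The $2\rho_j$-neighborhood of each child lies within $2r_{j-1}$ of its parent. It thus lies in the parent's *core* $\{|t-c|\le w_{j-1}/2\}$.

Define
$$f(x)=-\kappa_0(t-c_0)^2-|y|_1+\sum_{j\ge1}h_j\sum_{c\in\mathcal C_j}\phi\big((x-c)/w_j\big),$$
and $U_j=\{(t,y):\operatorname{dist}(t,\mathcal C_j)<w_j\}$. By (F2),
$$\|f\|\le C+C\sum_j11^{j/2}\rho_j^{(1+b)/2-\gamma\nu}\le C.$$
Fix $A\in(0,1]$ so that $\|Af+vt\|\le1/2$ whenever $|v|\le2A$. For each fixed $(Z,c_0,v)$, Lemma 4 applies to $F=Af+vt+Z$, with $D'=(\gamma-1)/b$.

**Step 2: the needles matter for every slope.** Let $|\xi|\le1$ and $g(t)=f(t,0)+\xi t$. Let $g_j$ be $g$ with the levels above $j$ removed. On the core of a point of $\mathcal C_j$, the function $g_j$ is a parabola with leading coefficient $-\kappa_j$.

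We show by induction that $g_j$ has a maximizer within $r_j$ of $\mathcal C_j$. This is clear for $j=0$. Assume it for $j-1$. Some child lies within $\rho_j$ of that maximizer, and $\kappa_{j-1}\rho_j^2=h_j/4$. Hence
$$\max g_j\ge\max g_{j-1}+\tfrac34h_j.\tag{2}$$
So any maximizer $t$ of $g_j$ is within $w_j$ of some $c\in\mathcal C_j$, and it is $h_j/4$-optimal for $g_{j-1}$. Comparing $t$ with $t\pm\rho_j$ gives $|g_{j-1}'(t)|\le\lambda_j/2$, and hence $|g_{j-1}'(c)|\le\lambda_j$. For $|u|\le w_j$,
$$g_j(c+u)\le g_j(c)+g_{j-1}'(c)\,u-\kappa_ju^2,$$
with equality on the core. The vertex of this parabola has $|u|\le r_j$, so it maximizes $g_j$. This completes the induction.

By (2), $\Delta_g\ge\frac34h_j$ outside $U_j$. All maximizers of $g$ thus lie in $\mathcal K=\{t:(t,0)\in\bigcap_jU_j\}$.

**Step 3: growth at the maximizer.** The set $\mathcal K$ lies within $2r_j$ of $\mathcal C_j$. For $\rho_{j+1}\le r<\rho_j$, it can therefore be covered by at most
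$$\#\mathcal C_j\,(1+4r_j/r)\le11^j\big(\rho_j^{1-b}+16\rho_{j+1}^{2-b}/r\big)\le r^{1-b-o(1)}$$
intervals of length $r$.

Take $\xi$ uniform on $[-1,1]$, and apply Lemma 3(i) on both sides of each interval. The probability that an $r^{b'}$-optimal point of $g$ lies at distance at least $2r$ from a maximizer is at most $r^{b'-b-o(1)}$. This is summable over dyadic $r$. So $g$ almost surely has a unique maximizer $z=z(\xi)$, and $\Delta_g(t)/|t-z|^{b'}$ is bounded away from zero.

Since $f(t,y)\le f(t,0)-|y|_1$, there is a constant $c_*\in(0,1]$ such that, with probability at least $3/4$,
$$\Delta_{f+\xi t}(t,y)\ge c_*\big(|t-z|^{b'}+|y|_1\big)\quad\text{on }\mathcal X.\tag{3}$$

**Step 4: adding $Z$.** Changing $c_0$ translates $z$, so $z$ has density at most $2$. Apply Lemma 2 on the edge $\{y=0\}$ with exponent $b'$. For small $\eta$, with probability at least $3/4$,
$$L(Z,z)\le Ac_*/4.\tag{4}$$
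Hence, with positive probability over $(Z,c_0,\omega)$, the set $\Xi$ of slopes satisfying (3) and (4) has positive measure.

For $\xi\in\Xi$, let $s_1(\xi)$ be the first coordinate of $s(Z,z(\xi))$. Put $v(\xi)=A\xi-s_1(\xi)\in[-2A,2A]$. For this value of $v$,
$$F=A(f+\xi t)+(Z-s_1t).$$
The second term differs from its value at $z$ by at most
$$2L\big(|t-z|^{b'}+|y|_1\big)\le\tfrac A2\Delta_{f+\xi t}.$$
Thus $\Delta_F\ge\frac A2\Delta_{f+\xi t}$, and Step 2 gives (1).

Now take $\xi,\xi'\in\Xi$, with maximizers $z,z'$. Adding their inequalities (3) gives $2c_*|z-z'|^{b'-1}\le|\xi-\xi'|$. Adding their expansions from Lemma 2 gives
$$|s_1(\xi)-s_1(\xi')|\le\tfrac12Ac_*|z-z'|^{b'-1}\le\tfrac A4|\xi-\xi'|.$$
So $|v(\xi)-v(\xi')|\ge\frac34A|\xi-\xi'|$, and $v(\Xi)$ has positive outer measure.

It follows that, for $v$ uniform on $[-2A,2A]$, event (1) has positive probability. By Lemma 4 and Fubini's theorem, some fixed $Af+vt$ is the required translate. As $b$ and $\gamma$ approach their upper limits,
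$$D'\to\frac{3/2-\nu}{2\nu\beta}=D_1.\qquad∎$$

## Appendix C. Proof of Proposition 1

We use three classical results.

- A convex function has a second-order expansion almost everywhere (Alexandrov's theorem).
- A continuous $W^{1,q}$ map on a domain in $\mathbb R^p$, with $q>p$, is differentiable almost everywhere. For this and the previous result, see Evans and Gariepy (1992, Ch. 6).
- Such a map into $\mathbb R^p$ sends null sets to null sets (Marcus and Mizel, 1973).

Fix $f\in\mathcal H$ and let $F=f+\langle v,\cdot\rangle+c$. It suffices to show that the pairs $(v,c)\in\mathbb R^{d+1}$ for which $F$ violates the proposition form a Lebesgue null set.

**Step 1: quadratic bounds.** The function $\psi(v)=\max(f+\langle v,\cdot\rangle)$ is convex and Lipschitz. For almost every $v$, the maximizer $z=z(v)=\nabla\psi(v)$ is therefore unique, and
$$\psi(v+u)\le\psi(v)+\langle u,z\rangle+C_v\|u\|_2^2\quad\text{for all }u.$$
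This gives $\Delta_F(x)\ge\langle u,x-z\rangle-C_v\|u\|_2^2$. Optimizing over $u$ yields $\Delta_F(x)\ge\|x-z\|_2^2/(4C_v)$.

On a face of dimension $p\ge1$, the tangential gradient of $f$ lies in $H^{(p+1)/2}\subset W^{1,2p}$. If $z$ is in the relative interior of this face, the tangential gradient at $z$ equals minus the tangential part of $v$. The last two classical results show that, for almost every such $v$, this gradient is differentiable at $z$. Hence $\Delta_F(z+te_i)=O(t^2)$ for each coordinate direction $e_i$ of the face.

**Step 2: a pair of close instances.** Suppose the violating set has positive measure. By Egorov's theorem, there are a compact set $\mathcal K$ of positive measure, an index $i$ and a constant $\Gamma$ such that, on $\mathcal K$:

- $\Delta_F(x)\ge(x_i-z_i)^2/\Gamma$ for all $x$;
- $z+te_i\in\mathcal X$ and $\Delta_F(z+te_i)\le\Gamma t^2$ for $0\le t\le1/\Gamma$;
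- $R_n(\mathcal A,F)/\sqrt n\to0$ uniformly.

Let $u=n^{-1/4}$. The map $(v,c)\mapsto(v+ue_i,\ c-uz_i(v))$ preserves measure and moves points by at most $u$. For large $n$, the $u$-neighborhood of $\mathcal K$ has less than twice the measure of $\mathcal K$. So some point of $\mathcal K$ is mapped into $\mathcal K$. The two corresponding functions are $F$ and $F'=F+u(x_i-z_i)$.

**Step 3: change of measure.** Taking $t=u/(2\Gamma)$ gives $\max F'\ge\max F+u^2/(4\Gamma)$. Let $\mathcal T$ count the queries with $|x_i-z_i|>u/(8\Gamma)$. Every other query has gap at least $u^2/(8\Gamma)$ under $F'$. Moreover,
$$\mathbb E_F\mathcal T\le\frac{64\Gamma^3R_n(\mathcal A,F)}{u^2}=o(n),\qquad \mathrm{KL}\le\frac{u^2\Gamma R_n(\mathcal A,F)}{2\sigma^2}=o(1).$$
By (F3), $\mathbb E_{F'}\mathcal T=o(n)$. Hence $R_n(\mathcal A,F')\ge(1-o(1))\sqrt n/(8\Gamma)$, which contradicts the choice of $\mathcal K$. ∎

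## Appendix D. Proof of Proposition 2

### D.1 An isolation lemma for volume

The next lemma says that a near-optimal set is unlikely to be large if it contains one of a few points chosen in advance.

**Lemma 5.** *Let $f$ be continuous, let $f_v=f+\langle v,\cdot\rangle$, and let $v$ be uniform on $V=[-\tau,\tau]^d$. Let $w=2^{-j}$ and $\delta\in(0,1]$. Tile $\mathbb R^d$ by cubes of side at most $\varepsilon/w$. To each tile $T$ attach a deterministic set $A_T\subset\mathcal X$, with $m=\sum_T\#A_T<\infty$.*

*Outside an event of probability $(d+1)\delta$, the following holds. If $S_{f_v}(\varepsilon)$ meets $A_T$ for the tile $T$ containing $v$, then*
$$\#\big(G_j\cap S_{f_v}(\varepsilon)\big)\le C\delta^{-d-1}\tau^{-d}\,m\,(\varepsilon/w)^d.$$

*Proof.* For $a\in A_T$, define the cell
$$V_{T,a}=\big\{v\in T\cap V:\ f_v(a)=\max_{A_T}f_v,\ \ f_v(a)\ge\max f_v-\varepsilon\big\}.$$
The cells are intersections of half-spaces, so they are convex. They overlap only in null sets, and they cover all tilts that satisfy the hypothesis. Discard the cells of volume below $\delta\operatorname{vol}(V)/m$. This costs probability at most $\delta$.

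By John's theorem, each remaining cell $V'$ contains an ellipsoid $c+\mathcal E$, with $\mathcal E$ centered at $0$ and $\operatorname{vol}(\mathcal E)\ge d^{-d}\operatorname{vol}(V')$. Discard the part of $V'$ outside $(1-\delta)V'+\delta c$. Over all cells, this costs probability at most $d\delta$.

A remaining tilt $v\in V_{T,a}$ satisfies $v+\delta\mathcal E\subset V_{T,a}$, by convexity. For $u\in\delta\mathcal E$ and $x\in S_{f_v}(\varepsilon)$,
$$\langle u,x-a\rangle=\big[f_{v+u}(x)-f_{v+u}(a)\big]+\big[f_v(a)-f_v(x)\big]\le2\varepsilon.$$
Thus $S_{f_v}(\varepsilon)\subset a+(2\varepsilon/\delta)\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid.

Since $c+\mathcal E$ fits in a tile, all semi-axes of $(2\varepsilon/\delta)\mathcal E^\circ$ are at least $w/\sqrt d$. The number of grid points in any translate of it is therefore at most $Cw^{-d}$ times its volume. That volume is
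$$C(\varepsilon/\delta)^d/\operatorname{vol}(\mathcal E)\le C\delta^{-d-1}\tau^{-d}m\,\varepsilon^d.\qquad∎$$

### D.2 Concluding Proposition 2 from Lemma 5

Absorb $c_Z$ into $\tau$, so that the random coefficients are uniform on $[-\tau,\tau]$. Fix $j$ and $k$, and put $w=2^{-j}$ and $\varepsilon=\varepsilon_k$. Write $X\lessapprox Y$ for
$$X\le C\big((j+k+1)/(\tau\delta)\big)^CY.$$
It suffices to prove (a) and (b) for this pair with failure probability $C\delta$. We can then replace $\delta$ by a small multiple of $\delta(j+k+1)^{-3}$ and take a union bound.

**Step 1: diameters.** Part (a) follows from Lemma 3(ii), applied to each coordinate function with $r=\sqrt{\varepsilon/(\tau\delta)}$.

Now let $\nu<3/2$, and fix an edge $E$. Points of $S_F(3\varepsilon)\cap E$ are $3\varepsilon$-optimal for $F|_E$. If two of them are at a distance in $(2^{-l-1},2^{-l}]$, then $\cos(2^lt)$ or $\sin(2^lt)$ differs between them by at least $1/3$. By Lemma 3(ii), this has probability at most $C\pi_l$, where $\pi_l=\varepsilon(l+1)^22^{l\beta}/\tau$.

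The numbers $\pi_l$ grow at least geometrically, so those with $\pi_l\le\delta$ sum to at most $C\delta$. The first $l$ with $\pi_l>\delta$ satisfies $l\le C(k+1)$, and hence $2^{-l}\lessapprox\varepsilon^{1/\beta}$. Outside probability $C\delta$, we conclude that
$$\operatorname{diam}\big(S_F(3\varepsilon)\cap E\big)\lessapprox\varepsilon^{1/\beta}\quad\text{for every edge }E.\tag{5}$$

**Step 2: counting slopes.** Write $F=\bar f_v$, where $\bar f$ contains everything except the random linear term, and condition on $\bar f$. We have $\|\bar f\|\le C$. The numbers $\theta(z)=\theta_j(F,z)$ do not depend on $v$. Call $z\in G_j$ *rough* if $\theta(z)>\varepsilon/4$.

Let $[x]$ be a nearest point of $G_j$ to $x$, chosen by a fixed rule. Under the hypothesis of (b), some maximizer $x^*$ has $[x^*]$ rough, because $Q\subset B([x^*],3w)$.

Fix a face $\Phi$ of dimension $p$ and a rough point $z$ in its relative interior. Let $s$ be the slope of a best affine approximation of $\bar f$ on $B(z,3w)$. Suppose that a maximizer $x$ of $\bar f_v$ has $[x]=z$. For each of the $p$ directions $e_i$ of $\Phi$, both points $x\pm(w/2)e_i$ lie in $B(z,3w)$. Comparing their values with the value at $x$ gives
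$$|v_i+s_i|\le4\theta(z)/w.$$
Use tiles of side $\varepsilon/(dw)$. The tilts $v\in V$ with such a maximizer meet at most
$$C(\theta(z)/\varepsilon)^p\,(1+w/\varepsilon)^{d-p}$$
tiles. For each of these tiles $T$, choose one such tilt $v'\in T$, and put its maximizer $a$ with $[a]=z$ into $A_T$.

If another $v\in T$ has a maximizer $x$ with $[x]=z$, then
$$\bar f_v(x)-\bar f_v(a)\le\langle v-v',x-a\rangle\le\varepsilon.$$
So $a$ is near-optimal for $v$ as well.

Apply Lemma 5 with $3\varepsilon$ in place of $\varepsilon$, once for each face. Outside probability $C\delta$, the hypothesis of (b) implies
$$N:=\#\big(G_j\cap S_F(3\varepsilon)\big)\ \lessapprox\sum_{z\in\Phi\text{ rough}}\Big(\frac{\theta(z)}w\Big)^p\Big(1+\frac\varepsilon w\Big)^{d-p},\tag{6}$$
where $\Phi$ is the face whose relative interior contains $[x^*]$.

**Step 3: using the norm budget.** Since a rough point exists, Lemma 1 with $q=\infty$ gives $\varepsilon\lessapprox w^{\bar\nu}$. For a face $\Psi$ of dimension $q\ge2$, Lemma 1 then gives
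$$\sum_{z\in G_j\cap\Psi}(\theta(z)/w)^q\ \lessapprox\ w^{-q(1-\nu)^+}\ \lessapprox\ \varepsilon^{-d(1/\nu-1)^+}\ \lessapprox\ \varepsilon^{-D}.\tag{7}$$
There are three cases.

*Case 1: $d\ge2$ and $\varepsilon>\tau\delta w$.* At rough points, $1+\varepsilon/w\lessapprox\theta(z)/w$. So (6), and (7) with $\Psi=\mathcal X$, prove (b).

*Case 2: $d\ge2$, $\varepsilon\le\tau\delta w$ and $p\ne1$.* Now $1+\varepsilon/w\le2$. If $p=0$, the sum in (6) has one bounded term. If $p\ge2$, use (7) with $\Psi=\Phi$.

*Case 3: either $d=1$, or $\varepsilon\le\tau\delta w$ and $p=1$.* We claim that all $N$ points lie on one edge $E$, and that
$$N\lessapprox1+\sum_{z\in E\text{ rough}}\theta(z)/w.\tag{8}$$
For $d=1$, this follows from (6) with $E=\mathcal X$. For $d\ge2$, take $E=\Phi$, so that (6) again gives (8). By Lemma 3(i), the probability that $S_F(3\varepsilon)$ has one point within $w/2$ of a given facet, and another at distance at least $w$ from it, is at most $6\varepsilon/(\tau w)\le6\delta$. Exclude these events. Since $x^*$ is within $w/2$ of every facet containing $E$, every grid point in $S_F(3\varepsilon)$ then lies on $E$.

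If $\nu\ge3/2$, Cauchy–Schwarz and Lemma 1 with $p=1$, $q=2$ turn (8) into $N\lessapprox1$.

If $\nu<3/2$, use $\theta(z)\le4\theta(z)^2/\varepsilon$ in (8) and apply Lemma 1. Together with (5), this gives
$$N\lessapprox1+\min\Big\{\frac{w^{2\nu-1}}\varepsilon,\ \frac{\varepsilon^{1/\beta}}w\Big\}.$$
For $\nu\ge1/2$, the geometric mean of the two terms with weights $1/(2\nu)$ and $1-1/(2\nu)$ is exactly $\varepsilon^{-D_1}$. For $\nu<1/2$, the second term is $\lessapprox\varepsilon^{1/\beta-1/\nu}=\varepsilon^{-D_1}$. ∎

## Appendix E. Proof of Theorem 2

It suffices to analyze Algorithm 1 for a fixed budget $n$, since restarting changes only the constants. Let $F\in\mathcal H(1)$ and $F^*=\max F$.

There are at most $n$ batches. With probability at least $1-2/n^2$, every completed batch has its mean within its precision $\varepsilon_i$ of the true value. We work on this event, whose complement contributes $O(1)$ to the regret. On it, $\hat m\le F(\hat x)\le F^*$ at all times.

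**Lemma 6.** *A call `Test`$(x,k)$ has the following properties.*

*(i) If $x\in S_F(\varepsilon_k)$ and the call is completed, then $x$ is accepted, and afterwards $\hat m\ge F^*-3\varepsilon_k$.*

*(ii) If $x$ is accepted, then $F(x)\ge\hat m-3\varepsilon_k$.*

*(iii) If the call starts with $\hat m\ge F^*-6\varepsilon_k-\zeta$ for some $\zeta\ge0$, its regret is at most $C\log n/\varepsilon_k$, plus $\zeta$ per query.*

*Proof.* In (i), batch $i$ has $\bar y\ge F^*-2\varepsilon_i\ge\hat m-2\varepsilon_i$, which gives both claims. Part (ii) follows from the rejection rule. For (iii), batch $i\ge1$ is started only if $F(x)\ge\hat m-3\varepsilon_{i-1}$. In that case $\Delta_F(x)\le12\varepsilon_i+\zeta$, and this bound is trivial for $i=0$. Multiply by the batch sizes and sum over $i\le k$. ∎

Fix nested closed dyadic cubes $Q_j$ of side $2^{-j}$ that contain a maximizer of $F$. Let $z_j\in G_j$ be a vertex of $Q_j$ that maximizes a best affine approximation of $F$ on $Q_j$. Then
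$$\Delta_F(z_j)\le2\theta(F,Q_j).\tag{9}$$

**Step 1: the verification stage.** By (9), $z_{j_k}\in S_F(\varepsilon_k)$. Both $z_{j_k}$ and $z_{j_{k+1}}$ lie in $Q_{j_k}$. By induction and Lemma 6(i), $z_{j_k}\in P_k$, and round $k$ ends with $\hat m\ge F^*-3\varepsilon_k$.

Round $k$ therefore starts with $\hat m\ge F^*-6\varepsilon_k$. It costs at most $C\,\#P_k\log n/\varepsilon_k$, and its accepted points lie in $S_F(9\varepsilon_k)$.

**Step 2: the cost of the search stage.** Suppose that every search round $k$ starts with $\hat m\ge F^*-6\varepsilon_k-\zeta$, and that the commit stage, if reached, starts with $\hat m\ge F^*-\zeta$. Round $k$ makes at most $Cn^\alpha\varepsilon_k\log n$ calls, and there are at most $C\log n$ rounds. By Lemma 6(iii), the last two stages cost at most
$$Cn^\alpha\log^3n+n\zeta.\tag{10}$$

**Step 3: the worst case.** Each verification round that is carried out costs at most $Cn^{a^*}\log n$. Switching to $\mathcal A_0$ costs $\widetilde O(n^{a^*})$. If verification is completed, (10) holds with $\zeta=3\varepsilon_{k_1}\le3n^{a^*-1}$. Finally $\alpha<a^*$, because $D<d/\nu$. This proves part 1.

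For part 2, we may assume $\|f\|\le2$, since otherwise $F\notin\mathcal H(1)$. Suppose that $F$ satisfies the conclusions of Proposition 2. All indices in use are at most $C\log n$, so we can take a common value $\Lambda=C(\log n/(\tau\delta))^C\ge1$.

**Step 4: verification is cheap on typical functions.** The definition of $j_k$ gives
$$2^{-j_k}\le C\sqrt{\varepsilon_k},\qquad 2^{j_k}\le C\big((k+1)/\varepsilon_k\big)^{1/\bar\nu}.$$
By Step 1 and Proposition 2(a), $P_k$ has diameter at most $C\Lambda\sqrt{\varepsilon_k}$. For $k\le k_1$, it follows that
$$\frac{\#P_k}{\varepsilon_k}\le C\Lambda^Cn^{a'},\qquad a'=\frac{1+d(1/\bar\nu-1/2)}{2+d/\nu}.$$

We check that $a'\le\alpha$. For $\nu\ge2$, we have $a'<1/2$. For $\nu<2$, the inequality is equivalent to
$$(1+d/2)D\ge d(1/\nu-1).$$
This is immediate if $d\ge2$ or $\nu\ge1$. For $d=1$ and $\nu<1$, it reads
$$(1-\nu)(2\nu+1)\le\tfrac34\min\{2,3-2\nu\}.$$
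It holds because the left side is at most $9/8$ and equals $\frac12[3-2\nu-(2\nu-1)^2]$.

Verification thus costs at most $C\Lambda^Cn^\alpha$. A switch to $\mathcal A_0$ can occur only if $n^{a^*}\le C\Lambda^Cn^\alpha$. In that case part 1 already gives the required bound.

**Step 5: the search succeeds.** Let $k^*$ be the largest $k\ge0$ with $\Lambda\varepsilon_k^{-D}\le n^\alpha\varepsilon_k$. If there is none, then $\Lambda\ge\sqrt n$, and the trivial bound $2n$ suffices. Otherwise $k^*\le k_2$.

Let $i_k$ be the least $j$ with $\theta(F,Q_j)\le\varepsilon_k/2$. Then $0=i_0\le i_1\le\cdots$, and $i_k\le j_k$. We claim that
$$z_j\in W_{j,k}\qquad\text{whenever }k\le k^*\text{ and }i_k\le j\le\min\{i_{k+1},J\}.$$
We argue by induction, in the order in which the lists are formed.

- *The point $z_j$ is tested.* If $j=i_k$, it lies in $W_{j,k-1}$. If $j>i_k$, it is within $2^{1-j}$ of $z_{j-1}\in W_{j-1,k}$.
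- *It is accepted.* The cubes are nested and $j\ge i_k$, so (9) gives $z_j\in S_F(\varepsilon_k)$.
- *It is kept.* Every point whose score is at least that of $z_j$ lies in $G_j\cap S_F(3\varepsilon_k)$. For $j=0$, this set has at most $2^d$ points. For $j\ge1$, we have $j-1<i_{k+1}$, so $\theta(F,Q_{j-1})>\varepsilon_k/4$. By Proposition 2(b), the set then has at most $\Lambda\varepsilon_k^{-D}\le N_k$ points.

By Lemma 6(i), each round $k\le k^*$ ends with $\hat m\ge F^*-3\varepsilon_k$. Since $\hat m$ never decreases, (10) holds with
$$\zeta=3\varepsilon_{k^*}\le6(\Lambda n^{-\alpha})^{1/(1+D)}.$$
As $1-\alpha/(1+D)=\alpha$, we get $n\zeta\le6\Lambda n^\alpha$. This proves part 2.

Finally, take $\tau=1$ and let $\delta\to0$. The set of $F\in\mathcal H(1)$ for which $R_n(\mathcal A_1,F)/(n^\alpha\log^Cn)$ is unbounded is Borel, and for every $f$ it contains $f+Z$ with probability zero. It is therefore shy. ∎
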